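\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Rem}{\underline{\bf Remark}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\var{\hbox{\rm var}}
\def\bb{{\boldsymbol\beta}}
\def\bxi{{\boldsymbol\xi}}
\def\bpsi{{\boldsymbol\psi}}
\def\bPsi{{\boldsymbol\Psi}}
\def\bGam{{\boldsymbol\Gamma}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\G{{\bf G}}
\def\J{{\bf J}}
\def\K{{\bf K}}
\def\M{{\bf M}}
\def\N{{\bf N}}
\def\Q{{\bf Q}}
\def\X{{\bf X}}
\def\x{{\bf x}}
\def\vb{{\bf b}}
\def\vc{{\bf c}}
\def\vu{{\bf u}}
\def\vw{{\bf w}}
\def\0{{\bf 0}}
\def\mB{\mathcal{B}}
\def\Pn{\mathbb{P}_n}
\def\Ot{\wt O_p}

\begin{document}
\title{A Simpler Proof of Asymptotic Normality for the Single Index Treatment Effect Estimator in Covariate Adjusted Randomization}
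\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individualized treatment rule can be built from a single index model for the treatment effect, with no model for the baseline response. Ghosh, Ma, Song and Zhong proposed a kernel estimator of the index, and their main theorem states that it is asymptotically normal and locally efficient. We give a simpler proof. The estimating function is split exactly into three terms and is never differentiated. The estimated functions are controlled by an elementary inequality for functions of bounded quadratic variation, and the same argument gives consistency. The original statement needs a correction: the bandwidth for the treatment effect function must also satisfy $nh_g^3\to\infty$. We prove the theorem with this requirement, and show by an example that it is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

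The choice of a treatment for a patient depends on how the treatment effect varies with the covariates, and not on the baseline response. It is therefore natural to model the effect alone. Single index and multiple index models for this purpose were studied by \cite{song} and \cite{liang}. \cite{gmsz}, called GMSZ below, derived a profile estimating equation from the efficient score, allowing the randomization to depend on the covariates. Their Theorem 1 gives the limit distribution of its solution. All our references to GMSZ are to the arXiv version.

The proof in GMSZ differentiates the estimating function through the kernel smoothers, expands it into eight terms at the true index, and uses U-statistic projections. It takes for granted both consistency and the convergence of the differentiated smoothers. For the ordinary single index model, \cite{cui} analyze a closely related equation under $nh^4\to\infty$ and $nh^6\to0$, a narrower range of bandwidths than is needed here.

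Let $(\X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\X,Z,Y)$. Here $\X\in\mathbb R^p$, the treatment $Z\in\{0,1\}$ has a known distribution given $\X$, and
\begin{equation}\label{eq:model}
Y=f(\X)+Zg(\bb\trans\X)+\epsilon,
\end{equation}
with $\epsilon\sim N(0,\sigma^2)$ independent of $(\X,Z)$. The functions $f$ and $g$ are unknown and $\beta_1=1$. A subscript $L$ removes the first component of a vector, and ${\bf a}^{\otimes2}={\bf a}{\bf a}\trans$.

Our argument differs from that of GMSZ in three ways. First, the eight terms and the derivative are replaced by one identity with three terms, valid at every value of the index. Consistency, the root-$n$ rate and normality then follow together. Second, one lemma, proved by repeated halving and the Cauchy--Schwarz inequality, both bounds the smoothers and lets us hold them fixed when we take expectations. No U-statistic projection is computed. Third, the only piece that the lemma does not remove is an explicit quadratic form. It is negligible when $nh_g^3\to\infty$, and it yields a counterexample to the printed theorem when $h_g=n^{-1/3}$.

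The ingredients are classical. Variation norms go back to \cite{young} and were used for empirical processes by \cite{dudley} and \cite{qian}. The halving argument is that of the Rademacher--Menshov inequality. The use of a uniform expansion in place of a derivative follows \cite{pakes}; see \cite{andrews} for estimated nuisance functions. The reduction of the bias to a product of two errors is as in \cite{robinson}. \cite{ccj} showed that a quadratic term inflates the variance of average derivative estimators at small bandwidths, and our counterexample has the same mechanism.

Section \ref{sec:method} recalls the estimator and gives the identity. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. The conditions and all proofs are in the Supplementary Material that follows the references.

\section{Estimation of $\bb$ and $g(\cdot)$}\label{sec:method}

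\subsection{The estimator}

Write $\Pn$ for the sample average and $P$ for expectation over a new observation, with estimated functions held fixed. Put
\[
D=Z-E(Z\mid\X),\qquad V=\var(Z\mid\X),\qquad W=ZD,\qquad R=D\{Y-f^*(\X)\},
\]
where $f^*$ is a fixed guess at $f$. Note that $E(W\mid\X)=V$. For a candidate index $\vb$ in the parameter set $\mB$, let $T=\vb\trans\X$, and let $T^0=\bb\trans\X$. Given a kernel $K$, set $\K(s)=K(s)(1,s)\trans$ and $\bGam(s)=\K(s)(1,s)$. For any function $L$, write $L_\tau(s)=L(s/\tau)/\tau$. With bandwidths $h=h_g$ and $k=h_u$, the smoothers in equations (3) and (4) of GMSZ are
\begin{equation}\label{eq:smooth}
\begin{aligned}
\{\wh g(t),h\wh g_1(t)\}\trans&=\wh\M(t)^{-1}\Pn\{R\K_h(T-t)\},&\quad \wh\M(t)&=\Pn\{W\bGam_h(T-t)\},\\
\wh\vu(t)&=\wh m(t)^{-1}\Pn\{V\X_LK_k(T-t)\},& \wh m(t)&=\Pn\{VK_k(T-t)\}.
\end{aligned}
\end{equation}
Let $\wh\bxi=\X_L-\wh\vu(T)$. Their estimating equation (5) is $\bPsi_n(\vb)=\0$, where
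\[
\bPsi_n(\vb)=\Pn[\{R-W\wh g(T)\}\wh g_1(T)\wh\bxi].
\]
We let $\wh\bb\in\mB$ be any solution, or more generally any estimator with $\bPsi_n(\wh\bb)=o_p(n^{-1/2})$.

\subsection{A decomposition of the estimating function}

At the index $\vb$, the smoothers estimate $g_\vb$, $g_\vb'$ and $\vu_\vb$, where
\[
g_\vb(t)=\frac{E(R\mid T=t)}{E(V\mid T=t)},\qquad \vu_\vb(t)=\frac{E(V\X_L\mid T=t)}{E(V\mid T=t)}.
\]
Thus $g_\bb=g$, and we write $\vu=\vu_\bb$. Define the residuals
\[
e=D\{\epsilon+f(\X)-f^*(\X)\},\qquad d=W\{g(T^0)-g_\vb(T)\},\qquad \bxi=\X_L-\vu_\vb(T),
\]
and let $\bxi^0=\X_L-\vu(T^0)$. Then $R-Wg_\vb(T)=e+d$ and
\begin{equation}\label{eq:center}
E(e\mid\X)=0,\qquad E(d\mid T)=0,\qquad E(W\bxi\mid T)=\0.
\end{equation}
The limiting estimating function is therefore $\bPsi(\vb)=E\{d\,g_\vb'(T)\bxi\}$. Write the errors of the smoothers as $\delta_0=\wh g-g_\vb$, $\delta_1=\wh g_1-g_\vb'$ and $\delta_2=\wh\vu-\vu_\vb$. Dropping the argument $T$, we have the identity
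\begin{equation}\label{eq:three}
\bPsi_n(\vb)=\Pn(e\,\wh g_1\wh\bxi)+\Pn(d\,\wh g_1\wh\bxi)-\Pn(W\delta_0\wh g_1\wh\bxi)\equiv\J_1+\J_2-\J_3.
\end{equation}
We will see that $\J_1$ gives the normal limit, $\J_2$ gives $\bPsi(\vb)$, and $\J_3$ is negligible.

\section{Large sample property}\label{sec:theory}

\begin{Th}\label{th:main}
Suppose that the conditions in Supplementary Material \ref{sec:conditions} hold and that $nh_g^3\to\infty$. Then $\sqrt n(\wh\bb_L-\bb_L)\to N(\0,\A^{-1}\B\A^{-1})$ in distribution, where
\begin{align*}
\A&=E\left[\var(Z\mid\X)g'(\bb\trans\X)^2\{\X_L-\vu(\bb\trans\X)\}^{\otimes2}\right],\\
\B&=\sigma^2\A+E\left[\{f(\X)-f^*(\X)\}^2\var(Z\mid\X)g'(\bb\trans\X)^2\{\X_L-\vu(\bb\trans\X)\}^{\otimes2}\right].
\end{align*}
If $f^*=f$, the limiting variance equals the semiparametric efficiency bound.
\end{Th}

The estimator and the conclusion are those of Theorem 1 of GMSZ. Section \ref{sec:conditions} gives their conditions in precise form and identifies what they leave tacit. The only new restriction on the bandwidths is $nh_g^3\to\infty$, and it cannot be omitted.

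\begin{Th}\label{th:counter}
There is a model satisfying all the conditions in Supplementary Material \ref{sec:conditions}, with $f^*=f$ and $h_g=h_u=n^{-1/3}$, in which $\sqrt n(\wh\bb_L-\bb_L)$ does not converge in distribution to $N(\0,\A^{-1}\B\A^{-1})$.
\end{Th}

\begin{Rem}
The step that fails in GMSZ concerns the sixth of their eight terms. It is discarded on the ground that $\wh g_1$ is consistent. However, the variance of $\wh g_1$ has order $(nh_g^3)^{-1}$, and their conditions do not force this to vanish.
\end{Rem}

\section{Conclusion}\label{sec:conclusion}

The limit theory of the estimator follows from the identity (\ref{eq:three}) and the centering relations (\ref{eq:center}). It needs no undersmoothing, trimming or sample splitting. Since the estimating function is not differentiated, the kernel may jump at the ends of its support. We have not determined the behavior of the estimator when $nh_g^3\to0$, and we have not examined the other estimators in GMSZ.

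\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Derivation of the efficiency bound}\label{sec:eff}

We verify the efficient score found by GMSZ. The nuisance tangent space is the closed span of the centered functions of $\X$, the functions $\epsilon a(\X)$ and $\epsilon Zc(T^0)$, and $\epsilon^2-\sigma^2$. The score for $\bb_L$ is
\[
\sigma^{-2}\epsilon Zg'(T^0)\X_L=\sigma^{-2}\epsilon g'(T^0)\{D\bxi^0+E(Z\mid\X)\bxi^0+Z\vu(T^0)\}.
\]
The last two summands lie in that space. The first is orthogonal to it, because $E\epsilon=E\epsilon^3=0$, $E(D\mid\X)=0$ and $E(W\bxi^0\mid T^0)=\0$. Hence the first summand is the efficient score. Its variance is $\sigma^{-2}\A$, so the bound is $\sigma^2\A^{-1}$. This equals $\A^{-1}\B\A^{-1}$ when $f^*=f$.

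\subsection{List of regularity conditions}\label{sec:conditions}

Conditions C1--C6 are numbered as in GMSZ. All bounds are uniform in $\vb\in\mB$.
\begin{enumerate}
\item[C1.] $K$ is symmetric, Lipschitz on $[-1,1]$ and zero elsewhere, with $\int K=1$ and $C_2=\int s^2K(s)ds\ne0$.
\item[C2.] The support of $T$ is an interval $I_\vb$, on which its density $q_\vb$ lies between two positive constants.
\item[C3.] $g'$ is locally Lipschitz. The function $t\mapsto E(a\mid T=t)q_\vb(t)$ on $I_\vb$ has a bounded Lipschitz derivative for $a=V,V\X_L,R$, and is bounded for $a=R^2$.
\item[C4.] $E(Y^4)<\infty$ and $E\{f^*(\X)^4\}<\infty$.
\item[C5.] $nh^8\to0$, $nk^8\to0$, $nh^2\to\infty$ and $nk^2\to\infty$.
\item[C6.] $\mB$ is a compact neighborhood of $\bb$ in $\{\vb:b_1=1\}$, and $\bb$ is the only zero of $\bPsi$ in $\mB$.
\end{enumerate}
GMSZ use one symbol for the true and the candidate index, and leave the functions and the order of smoothness in C3 unspecified. Since C6 concerns the limiting equation throughout $\mB$, we read C2 and C3 on all of $\mB$, with the smoothness that matches a second order kernel. We have also made explicit the interval supports, the compactness of $\mB$ and the moment of $f^*$. Their other moment and bandwidth conditions follow from those above.

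Finally, as GMSZ do tacitly, we assume that the quantities being inverted are invertible. That is, $\A$ is nonsingular, $E(V\mid T=t)$ is bounded away from zero, and $\int_{-c}^1K$ and $\int_{-c}^1\bGam$ are invertible for $0\le c\le1$. The last requirement is automatic when $K\ge0$.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large and $C,c$ are positive constants that may change from line to line. All order symbols are uniform in $\vb\in\mB$. We write $\Ot(r)$ for $O_p(r\log^Cn)$, and use outer expectation where measurability is in doubt. Put
\[
\Delta=|\vb-\bb|+n^{-1/2}.
\]

\paragraph{Consequences of the conditions.}
By C2 the intervals $I_\vb$ are bounded, and $\mB$ spans $\mathbb R^p$, so $\X$ is bounded. By C3, $g_\vb$ and $\vu_\vb$ have bounded Lipschitz derivatives. Since $g_\vb(t)$ is a weighted mean of $g(T^0)$ given $T=t$, and $|T^0-T|\le C\Delta$, we have $|d|\le C\Delta$.

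Let $v_\vb(t)=E(V\mid T=t)q_\vb(t)$, extended by zero outside $I_\vb$. The means of $\wh\M$ and $\wh m$ are
\[
\M(t)=\int\bGam(s)v_\vb(t+hs)ds,\qquad m(t)=\int K(s)v_\vb(t+ks)ds.
\]
They have bounded total variation, as $v_\vb$ does. On $I_\vb$ we have $\M(t)=v_\vb(t)\int_{t+hs\in I_\vb}\bGam(s)ds+O(h)$, and similarly for $m$. Hence $\M^{-1}$ and $1/m$ are bounded there.

Each entry $L$ of $\bGam$ is a mixture of indicators of subintervals of $[-1,1]$:
\begin{equation}\label{eq:mix}
L=L(-1)1_{[-1,1]}+\int_{-1}^1L'(y)1_{[y,1]}\,dy.
\end{equation}
As $q_\vb$ is bounded, it follows that for $\x$ in the support of $\X$,
\begin{equation}\label{eq:L1}
E|L_\tau\{\vb\trans(\X-\x)\}-L_\tau\{\wt\vb\trans(\X-\x)\}|\le C|\vb-\wt\vb|/\tau.
\end{equation}
In particular $\M(\vb\trans\x)^{-1}$ is $C/h$-Lipschitz in $\vb$. Now replace $\Pn$ by $P$ in (\ref{eq:smooth}), with a small bandwidth $\tau$. By Taylor's formula the resulting functions are within $C\tau$ of $g_\vb,g_\vb',\vu_\vb$. By (\ref{eq:L1}) their values at $\vb\trans\x$ are $C\tau^{-2}$-Lipschitz in $\vb$. Taking $\tau=|\vb-\wt\vb|^{1/3}$ shows that
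\begin{equation}\label{eq:holder}
g_\vb(\vb\trans\x),\ g_\vb'(\vb\trans\x),\ \vu_\vb(\vb\trans\x)\ \mbox{ are H\"older in $\vb$ with exponent $1/3$, uniformly in $\x$.}
\end{equation}

\paragraph{Two standard inequalities.}
Let $s_1,\dots,s_n$ be independent symmetric signs, independent of the observations $O_i$. The symmetrization inequality \citep[Lemma 2.3.1]{vw} states that, for any class of integrable functions $F$,
\[
E\sup_F|(\Pn-P)F|\le2E\sup_F\Big|n^{-1}\sum_is_iF(O_i)\Big|.
\]
The inequality of \cite{bonami} states that a multilinear polynomial $U$ of degree at most two in the signs satisfies $(E|U|^r)^{1/r}\le(r-1)(EU^2)^{1/2}$ for $r\ge2$; see \citet[Theorem 9.21]{odonnell}. By the central limit theorem it also holds for independent centered normal variables. With $r=\log n$, it shows that for any $n^C$ such polynomials,
\begin{equation}\label{eq:max}
E\max_j|U_j|\le C\log n\,\max_j(EU_j^2)^{1/2}.
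\end{equation}

\paragraph{The main lemma.}
For a function $\varphi$ on an interval, define the quadratic variation norm
\[
\|\varphi\|=\|\varphi\|_\infty+\sup_{t_0<\dots<t_r}\Big\{\sum_j|\varphi(t_j)-\varphi(t_{j-1})|^2\Big\}^{1/2}.
\]
Writing TV for total variation, we have directly from the definition
\begin{equation}\label{eq:rules}
\|\varphi\chi\|\le\|\varphi\|_\infty\|\chi\|+\|\varphi\|\,\|\chi\|_\infty,\qquad
\|\varphi\|\le\|\varphi\|_\infty+\{2\|\varphi\|_\infty{\rm TV}(\varphi)\}^{1/2}.
\end{equation}
If the pointwise inverse $\varphi^{-1}$ is bounded, then $\|\varphi^{-1}\|\le C(1+\|\varphi\|)$. Extension by zero and convolution with $K_\tau$ increase the norm by at most a constant factor.

Let $H=1+|R|$. A {\it weight} is a nonrandom family $\eta_\vb$ of functions of one observation, possibly depending on $n$, such that $|\eta_\vb|\le CH$ and $|\eta_\vb-\eta_{\wt\vb}|\le n^CH|\vb-\wt\vb|^{1/3}$. By (\ref{eq:holder}), $V$, $W$, $e$, $d$, $d/\Delta$ and their products with $\X_L$ are weights.

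\begin{Lem}\label{lem}
Let $\eta_\vb$ be a weight.
\begin{enumerate}
\item[(a)] $(\Pn-P)\{\eta_\vb\varphi(T)\}=\Ot(n^{-1/2}\|\varphi\|)$ uniformly over all $\varphi$. In particular, $\varphi$ may depend on the data.
\item[(b)] $\Pn\{H^21_J(T)\}\le C|J|+\Ot(n^{-1/2})$ uniformly over intervals $J$.
\item[(c)] Let $L$ be an entry of $\bGam$ and $\tau=\tau_n\ge n^{-1/2}$. The centered kernel average $S(t)=(\Pn-P)\{\eta_\vb L_\tau(T-t)\}$ satisfies $\|S\|_\infty=\Ot\{(n\tau)^{-1/2}\}$ and $\|S\|=\Ot\{(n\tau^2)^{-1/2}\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix the data, and let $\Lambda$ be the smallest number such that
\begin{equation}\label{eq:Lambda}
\Big|\sum_{T_i\in J}s_i\eta_\vb(O_i)\Big|\le\Lambda\Big(\sum_{T_i\in J}H_i^2\Big)^{1/2}\quad\mbox{for all $\vb$ and all intervals $J$.}
\end{equation}
The slabs $\{\x:\vb\trans\x\in J\}$ cut out at most $n^C$ subsets of the sample. For a given subset, rounding the subscript of $\eta_\vb$ to a suitable grid of $n^C$ points changes the left side by at most $(\sum_{T_i\in J}H_i^2)^{1/2}$. So (\ref{eq:max}) gives $E(\Lambda\mid\mbox{data})\le C\log n$.

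(a) Order the distinct values $T_i$ and halve the list repeatedly, reaching single points after $\lceil\log_2n\rceil$ levels. On each block of level $l$, let $\varphi_l$ equal the value of $\varphi$ at the first point of the block, and put $\varphi_{-1}=0$. Then $\varphi_l-\varphi_{l-1}$ is constant on each block of level $l$. For $l\ge1$ the nonzero constants are increments of $\varphi$ over disjoint intervals, so at every level their squares sum to at most $\|\varphi\|^2$. Apply (\ref{eq:Lambda}) to each block and the Cauchy--Schwarz inequality to each level. This gives
\[
\Big|\sum_is_i\eta_\vb(O_i)\varphi(T_i)\Big|\le C\log n\;\Lambda\Big(\sum_iH_i^2\Big)^{1/2}\|\varphi\|.
\]
By symmetrization, the supremum in (a) over $\vb$ and $\|\varphi\|\le1$ has mean $O(n^{-1/2}\log^2n)$.

(b) Since $EH^4<\infty$, the proof of (a) applies with $H^2$ in place of both $\eta_\vb$ and $H$. Also $P\{H^21_J(T)\}\le C|J|$ by C2 and C3. This proves (b), with a remainder of mean $O(n^{-1/2}\log^2n)$.

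(c) Symmetrization, (\ref{eq:Lambda}) and (b) give $(\Pn-P)\{\eta_\vb1_J(T)\}=\Ot\{(\tau/n)^{1/2}\}$ uniformly over $|J|\le2\tau$. The first bound follows from (\ref{eq:mix}). For the second, apply (a) to the step functions $\sum_jc_j1_{(t_{j-1},t_j]}$ with $\sum_jc_j^2\le1$, which have norm at most 3, and to indicators of half lines. This shows that $F(t)=(\Pn-P)\{\eta_\vb1(T\le t)\}$ has $\|F\|=\Ot(n^{-1/2})$. By (\ref{eq:mix}), $\tau S$ is a mixture, with bounded total mass, of translates of $F$ and of its left continuous version.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

Until the last paragraph we use only $nh^3\ge c$ in place of $nh^3\to\infty$. Thus
\[
cn^{-1/3}\le h=o(n^{-1/8}),\qquad n^{-1/2}\le k=o(n^{-1/8}).
\]
We evaluate each term of (\ref{eq:three}) up to $o_p(\Delta)$. Norms of smoothers are taken on $I_\vb$.

\paragraph{Step 1: the smoothers.}
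By Lemma \ref{lem}(c), the two norms $\|\cdot\|_\infty$ and $\|\cdot\|$ of a centered kernel average are $\Ot(n^{-1/3})$ and $\Ot(n^{-1/6})$ at bandwidth $h$. At bandwidth $k$ they are $\Ot(n^{-1/4})$ and $\Ot(1)$. Hence, with probability tending to one, $\wh\M^{-1}$ and $1/\wh m$ are uniformly bounded. Moreover $\|\wh\M^{-1}\|$, $\|1/\wh m\|$ and $\|\wh\vu\|$ are $\Ot(1)$. From (\ref{eq:smooth}),
\begin{align}
\wh m(t)\delta_2(t)&=\Pn[V\{\X_L-\vu_\vb(t)\}K_k(T-t)],\label{eq:d2}\\
\wh\M(t)\{\delta_0(t),h\delta_1(t)\}\trans&=\Pn\{(e+d)\K_h(T-t)\}+\N(t),\label{eq:d01}
\end{align}
where $\N(t)=\Pn[W\{g_\vb(T)-g_\vb(t)-g_\vb'(t)(T-t)\}\K_h(T-t)]$.

The mean of the right side of (\ref{eq:d2}) is $\int K(s)v_\vb(t+ks)\{\vu_\vb(t+ks)-\vu_\vb(t)\}ds$. This is $O(k)$, so $\|\delta_2\|_\infty=\Ot(n^{-1/8})$. By the symmetry of $K$, the mean is $O(k^2)$ unless $t$ is within $k$ of an end of $I_\vb$. Its $L^1(I_\vb)$ norm is therefore $O(k^2)$.

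The first term on the right of (\ref{eq:d01}) is centered, by (\ref{eq:center}). Each summand of $\N(t)$ vanishes for $|T_i-t|>h$, and has supremum and total variation $O(h)$ as a function of $t$. So $\|\N\|_\infty=O_p(h^2)$ by Lemma \ref{lem}(b), and $\|\N\|=O_p(h^{3/2})$ by (\ref{eq:rules}). Consequently $\delta_0$ and $h\delta_1$ have supremum $O_p(h^2)+\Ot(n^{-1/3})=\Ot(h)$ and norm $\Ot(n^{-1/6})$. The product rule in (\ref{eq:rules}) then gives
\begin{equation}\label{eq:prod}
\|\wh g_1\|=\Ot(n^{1/6}),\qquad\|\delta_0\wh g_1\|=\Ot(n^{-1/8}),\qquad\|\delta_0\wh g_1\|_\infty=O_p(h^2)+\Ot(n^{-1/3}).
\end{equation}
Finally, put $\kappa(t,s)=h^{-1}(0,1)\M(t)^{-1}\K_h(s-t)$ and $\lambda_\eta(t)=\Pn\{\eta\,\kappa(t,T)\}$. From (\ref{eq:d01}) and $\wh\M^{-1}-\M^{-1}=\wh\M^{-1}(\M-\wh\M)\M^{-1}$, the product rule gives
\begin{equation}\label{eq:lin}
\delta_1=\lambda_e+\lambda_d+\rho,\qquad\|\lambda_d\|=\Ot(\Delta n^{1/6}),\qquad\|\rho\|=h^{-1}\Ot(n^{-1/2}+h^{3/2})=\Ot(n^{-1/16}).
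\end{equation}

\paragraph{Step 2: the terms $\J_2$ and $\J_3$.}
By Lemma \ref{lem}(a) and (\ref{eq:prod}), replacing $\Pn$ by $P$ changes $\J_2$ by $\Ot(\Delta n^{-1/3})$ and $\J_3$ by $\Ot(n^{-5/8})$. Since $\wh\bxi=\bxi-\delta_2$, the relations (\ref{eq:center}) leave
\[
\J_2-\J_3=\bPsi(\vb)+P(d\,\bxi\,\delta_1)+P(V\delta_0\wh g_1\delta_2)+o_p(\Delta).
\]
We bound both remainders by exchanging the order of integration.

In the first, $\rho$ contributes $o_p(\Delta)$. The rest is $\Pn\{(e+d)\vw(T)\}$, where $\vw(s)=P\{d\,\bxi\,\kappa(T,s)\}=O(\Delta/h)$. The family $h(e+d)\vw(T)/\Delta$ has mean zero, and it is a weight by (\ref{eq:L1}) and (\ref{eq:holder}). Lemma \ref{lem}(a) with $\varphi=1$ gives the bound $\Ot(\Delta n^{-1/2}/h)=o_p(\Delta)$.

By (\ref{eq:d2}), the second remainder is
\[
\int_{I_\vb}\chi(t)\,\Pn[V\{\X_L-\vu_\vb(t)\}K_k(T-t)]\,dt,\qquad\chi=v_\vb\delta_0\wh g_1/\wh m.
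\]
With $P$ in place of $\Pn$, it is at most $Ck^2\|\chi\|_\infty=O_p(h^2k^2)+\Ot(n^{-1/3}k^2)=o_p(n^{-1/2})$. With $\Pn-P$ in place of $\Pn$, it equals
\[
(\Pn-P)\left[V\X_L(K_k*\chi)(T)-V\{K_k*(\chi\vu_\vb)\}(T)\right]=\Ot(n^{-1/2}\|\chi\|)=\Ot(n^{-5/8}).
\]
Thus $\J_2-\J_3=\bPsi(\vb)+o_p(\Delta)$.

\paragraph{Step 3: the term $\J_1$.}
Write $\wh g_1=g_\vb'+\lambda_e+(\lambda_d+\rho)$. Since $E(e\mid\X)=0$, Lemma \ref{lem}(a) and (\ref{eq:lin}) show that $\lambda_d+\rho$ contributes $o_p(\Delta)$ to $\J_1$. What remains is
\[
n^{-1}\sum_ie_i\vc_i+n^{-2}\sum_{i,j}e_ie_j\vc_{ij},\qquad\vc_i=\wh\bxi_i\,g_\vb'(T_i),\quad\vc_{ij}=\wh\bxi_i\,\kappa(T_i,T_j).
\]
The coefficients depend on the data only through the covariates, because $\wh\vu$ does. We have $\kappa(t,t)=O(h^{-2})$. This improves to $O(h^{-1})$ when $t$ is farther than $h$ from the ends of $I_\vb$, since the off-diagonal entry of $\M(t)$ is then $O(h)$. By Lemma \ref{lem}(b), the terms with $i=j$ contribute $O_p\{(nh)^{-1}\}=o_p(n^{-1/2})$.

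Let $\G_\vb$ be the polynomial without these terms. Setting $\vb=\bb$ and replacing $\wh\bxi_i$ by $\bxi_i^0$ gives coefficients $\vc_i^0,\vc_{ij}^0$ and the polynomial
\[
\G^0=\Pn\bpsi+\Q_n,\qquad\bpsi=e\,g'(T^0)\bxi^0,\qquad\Q_n=n^{-2}\sum_{i\ne j}e_ie_j\vc_{ij}^0.
\]
Put $\omega=n^{-1/30}$ if $|\vb-\bb|\le n^{-2/5}$, and $\omega=1$ otherwise. We claim that $\G_\vb-\G^0=\Ot(\omega n^{-1/2})$. As $\omega n^{-1/2}\le n^{-1/30}\Delta$, this will give $\J_1=\G^0+o_p(\Delta)$.

Condition on the covariates. With probability tending to one they satisfy, for all $\vb$, the bounds $|\wh m|\ge c$, $\|\delta_2\|_\infty\le n^{-1/9}$, and $\Pn1_J(T)\le C|J|$ whenever $|J|\ge n^{-2/5}$. Then, for every $i$,
\begin{equation}\label{eq:coef}
|\vc_i-\vc_i^0|\le C\omega,\qquad\sum_j\left(|\vc_{ij}-\vc_{ij}^0|^2+|\vc_{ji}-\vc_{ji}^0|^2\right)\le C\omega^2n^2.
\end{equation}
Indeed, each row and column of the two arrays has $O(nh)$ nonzero entries, each $O(h^{-2})$. This settles the case $\omega=1$. If $|\vb-\bb|\le n^{-2/5}$, then $\wh\bxi_i$, $g_\vb'(T_i)$, $\M(T_i)^{-1}$ and $(T_j-T_i)/h$ are all within $Cn^{-1/15}$ of their counterparts in $\G^0$. So $|\vc_{ij}-\vc_{ij}^0|\le Cn^{-1/15}h^{-2}$, unless the argument of the kernel crosses $\pm1$. That requires $|T_j^0-T_i^0|=h+O(n^{-2/5})$, which happens for $O(n^{3/5})$ entries of each row and column. The sum in (\ref{eq:coef}) is thus $O(n^{13/15}h^{-3}+n^{3/5}h^{-4})=O(n^{29/15})$, as required.

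The signs of $T_i-T_j\pm h$ and $T_i-T_j\pm k$, together with the value of $\omega$, divide $\mB$ into at most $n^C$ pieces. On each piece the coefficients are H\"older in $\vb$ with constant $n^C$. It is therefore enough to prove the claim on a set of $n^C$ values of $\vb$ determined by the covariates.

Let $\wt e_i=e_i-e_i'$, where $(e_i')$ is a conditionally independent copy of $(e_i)$. The polynomial $(\G_\vb-\G^0)/\omega$ is multilinear, so its value at $(e_i)$ is the conditional mean of its value at $(\wt e_i)$. Also $(\wt e_i)$ has the same law as $(s_i\wt e_i)$. By (\ref{eq:coef}) and $2\wt e_i^{\,2}\wt e_j^{\,2}\le\wt e_i^{\,4}+\wt e_j^{\,4}$, the value at $(s_i\wt e_i)$ has second moment over the signs at most $Cn^{-1}\Pn(\wt e^{\,2}+\wt e^{\,4})$. Since $Ee^4<\infty$, Jensen's inequality and (\ref{eq:max}) prove the claim.

\paragraph{Step 4: solving the equation.}
Steps 2 and 3 give, uniformly on $\mB$,
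\begin{equation}\label{eq:expand}
\bPsi_n(\vb)=\bPsi(\vb)+\Pn\bpsi+\Q_n+o_p(\Delta).
\end{equation}
Here $E\bpsi=\0$, and $\var(\bpsi)=\B$ because $E(e^2\mid\X)=V[\sigma^2+\{f(\X)-f^*(\X)\}^2]$. Terms of $\Q_n$ from different unordered pairs are uncorrelated, so
\[
nE|\Q_n|^2\le Cn^{-1}h^{-4}E\{(e_1^4+e_2^4)1(|T_1^0-T_2^0|\le h)\}\le C/(nh^3).
\]
By (\ref{eq:center}), $\bPsi(\vb)=E[V\{g(T^0)-g(T)\}g_\vb'(T)\bxi]$. By (\ref{eq:holder}) and Taylor's formula for $g$, this function is continuous and
\[
\bPsi(\vb)=-E\{Vg'(T^0)^2\bxi^0\X_L\trans\}(\vb_L-\bb_L)+o(|\vb-\bb|)=-\A(\vb_L-\bb_L)+o(|\vb-\bb|).
\]
With C6 this gives $|\bPsi(\vb)|\ge c|\vb-\bb|$ on $\mB$. Evaluating (\ref{eq:expand}) at $\wh\bb$ yields first $\wh\bb-\bb=O_p(n^{-1/2})$, and then
\begin{equation}\label{eq:final}
\sqrt n\,\A(\wh\bb_L-\bb_L)=\sqrt n(\Pn\bpsi+\Q_n)+o_p(1).
\end{equation}

If $nh^3\to\infty$, then $\sqrt n\,\Q_n=o_p(1)$, and the central limit theorem gives the stated limit. The efficiency statement was proved in Section \ref{sec:eff}.\qed

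\begin{Rem}
The estimator exists. By (\ref{eq:expand}), $\vb_L=\bb_L+\A^{-1}(\Pn\bpsi+\Q_n)$ satisfies $\bPsi_n(\vb)=o_p(n^{-1/2})$. If $K$ is continuous, then with probability tending to one $\vb_L\mapsto\vb_L+\A^{-1}\bPsi_n(\vb)$ maps the ball $|\vb_L-\bb_L|\le n^{-1/4}$ continuously into itself, and Brouwer's theorem gives an exact root.
\end{Rem}

\subsection{Proof of Theorem \ref{th:counter}}

Let $\X=(X_1,X_2)\trans$ consist of two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Let $Z$ be Bernoulli$(1/2)$ and independent of $\X$. Take $f=f^*=0$, $g(t)=t$, $\bb=(1,0)\trans$, $\mB=\{(1,\theta)\trans:|\theta|\le1\}$, the Epanechnikov kernel, and $h=k=n^{-1/3}$. Then $T$ is uniform on $[-|\vb|,|\vb|]$ and $E(\X\mid T)=\vb T/|\vb|^2$. Hence
\[
g_\vb(t)=\frac{t}{1+\theta^2},\qquad\vu_\vb(t)=\frac{\theta t}{1+\theta^2},\qquad\bPsi(\vb)=-\frac{\theta}{12(1+\theta^2)^2},\qquad\A=\frac1{12},
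\]
and all the conditions in Section \ref{sec:conditions} hold. Since $nh^3=1$, (\ref{eq:final}) applies. It suffices to show that $U_n=\sqrt n(\Pn\bpsi+\Q_n)$ does not converge in distribution to $N(0,\B)$.

Here the $e_i$ are $N(0,\sigma^2/4)$ and independent of the covariates, so
\[
EU_n^2=\B+n^{-3}\binom n2\frac{\sigma^4}{16}E(\vc_{12}^0+\vc_{21}^0)^2.
\]
At $\vb=\bb$ we have $\M(t)={\rm diag}(1,C_2)/8$ for $|t|\le1/2$. When $|T_1^0|,|T_2^0|\le1/2$, it follows that
\[
\vc_{12}^0+\vc_{21}^0=8C_2^{-1}h^{-2}(\bxi_1^0-\bxi_2^0)\,sK(s),\qquad s=(T_2^0-T_1^0)/h.
\]
On the same event, $E\{(\bxi_1^0-\bxi_2^0)^2\mid T_1^0,T_2^0\}=1-\{(T_1^0)^2+(T_2^0)^2\}/2\ge3/4$. Therefore $E(\vc_{12}^0+\vc_{21}^0)^2\ge ch^{-3}$, and $EU_n^2\ge\B+c$.

Let $\nu_i$ be the number of $j\ne i$ with $|T_j^0-T_i^0|\le h$, so that $E\nu_i^2\le C(nh)^2$. Given the covariates, the second moment of $U_n$ is at most $C+Cn^{-3}h^{-4}\sum_i\nu_i$, which is bounded in $L^2$. Bonami's inequality for normal variables, applied conditionally with $r=4$, gives $EU_n^4\le C$. Thus $U_n^2$ is uniformly integrable. Convergence to $N(0,\B)$ would then force $EU_n^2\to\B$, a contradiction.\qed

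\end{document}
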